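# A Factor-Four Dual Bound for Least Cost Influence on Undirected Networks with Uniformly Random Thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that make a behavior spread through a social network. In the worst case it is hard to approximate within $2^{\log^{1-\delta}n}$. We show that this hardness disappears when the network is undirected and the thresholds are independent and uniformly distributed, as in the standard linear threshold model. On every such weighted network, with full adoption required, a dual bound given by one minimum cut is in expectation at least a quarter of the optimum. The same holds for the LP-relaxation. A solution within this factor is obtained without knowing the thresholds: visit the individuals in any fixed order and pay each one until it adopts. In the same model we obtain a bicriteria guarantee for adoption rates above one half. We also obtain an $O(\log\Delta)$-approximation in expectation for weighted target set selection, when edge weights are integers and weighted degrees are at most $\Delta$. The distribution matters: trimming arbitrarily small parts from its two ends restores the $2^{\log^{1-\delta}n}$ hardness, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

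**Keywords:** combinatorial optimization, social networks, dual bounds, random thresholds.

## 1 INTRODUCTION

In the threshold model of Granovetter (1978), an individual adopts a behavior once the influence of the neighbors who have adopted it reaches a personal threshold. Kempe et al. (2003) made this model a subject of discrete optimization. They allowed an arbitrary network and drew the thresholds independently from the uniform distribution. Demaine et al. (2014) kept these random thresholds and introduced partial incentives. In both works the goal is to maximize the expected spread, and the decision is made before the thresholds are drawn.

The minimization problems take the thresholds as part of the input. TARGET SET SELECTION (TSS) asks for the fewest initial adopters. The LEAST COST INFLUENCE PROBLEM (LCIP) asks for the smallest total incentive (Günneç et al., 2020b). Under standard assumptions, neither can be approximated within $2^{\log^{1-\delta}n}$, even on undirected graphs (Chen, 2009; Cordasco et al., 2015). Charikar et al. (2016) give conditional polynomial hardness for TSS. For the LCIP on unweighted undirected graphs, Feige & Kogan (2019) obtain ratio $O(n)$ in general and $\tilde O(\sqrt n)$ under majority thresholds. Cianfanelli et al. (2026) treat large random networks.

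Exact methods for the LCIP depend on dual bounds (Fischetti et al., 2018; Günneç et al., 2020a). Melo et al. (2023) found that the bound from linear programming was zero on many of their instances. They proposed a combinatorial bound based on strongly connected components, and left open how to obtain better bounds efficiently when only a fraction $\alpha<1$ of the network must adopt. Como et al. (2026) combine strongly connected components with a count of the total available influence. None of these bounds comes with a guarantee on its distance from the optimum.

Worst-case hardness rules out a good general guarantee. We therefore ask what happens on an arbitrary network when the thresholds are uniformly random and are then handed to the optimizer. Counting does not settle this case. In an undirected network the expected sum of the thresholds equals the total influence that a cascade can transmit, so the difference between the two has mean zero.

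### 1.1 Contributions

Our main result concerns full adoption on an undirected weighted network with independent uniform thresholds. We define a combinatorial dual bound $\Psi$ and a sequential algorithm of cost ALG, and prove (Theorems 1 and 2) that

$$\Psi\le \mathrm{LP}\le \mathrm{OPT}\le \mathrm{ALG}\quad\text{always},\qquad\text{and}\qquad \mathbb E[\mathrm{ALG}]\le 4\,\mathbb E[\Psi].$$

Here OPT is the optimum for the realized thresholds, and LP is the value of the usual relaxation. The constant does not depend on the size, degrees or weights of the network. We know of no earlier constant or polylogarithmic guarantee in this setting.

The algorithm visits the vertices in any fixed order and raises the incentive of each inactive vertex until it adopts. So the theorem is also a prophet inequality: complete knowledge of the network and of all thresholds saves at most a factor of four in expected cost. This benchmark is stronger than the best adaptive policy, which is the benchmark of Golovin & Krause (2011).

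The theorem holds more generally for *reversible* networks, with a suitable visiting order, and for *top-heavy* threshold distributions. Both are defined in Section 2. They include the equal-influence model of Günneç et al. (2020b) with uniform integer thresholds. We prove four further results.

- **Single instances.** On unweighted graphs with uniform integer thresholds, no isolated vertices and $\sum_i\deg(i)^2=o(n^2)$, we have $\mathrm{ALG}\le(4+o(1))\Psi$ with high probability (Section 5.1).
- **Partial adoption.** For undirected networks with independent top-heavy thresholds, we give a dual bound for leaving inactive a vertex weight of at most $q$. An algorithm leaves at most $(2+\varepsilon)q$ inactive, at expected cost at most $4+8/\varepsilon$ times the expected bound (Theorem 5).
- **Target sets.** Under the same assumptions, with thresholds at most the weighted degrees and integer edge weights, a greedy rule for weighted TSS is within $8(1+\ln\Delta)$ of the optimum in expectation (Theorem 6).
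- **Sharpness.** There are uniform distributions on intervals arbitrarily close to the full range for which the LCIP remains hard to approximate within $2^{\log^{1-\delta}n}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7).

Several ingredients are known. The counting inequality behind $\Psi$ appears in Ackerman et al. (2010), Feige & Kogan (2019) and Como et al. (2026). Applying it to all vertex subsets is the orientation condition of Hakimi (1965), and the weighting in $\Psi$ is the greedy formula of Edmonds (1970). Revealing thresholds only as needed is a standard device (Kempe et al., 2003; Mossel & Roch, 2010). Our reflection argument uses the spin-flip symmetry of the random-field Ising model, and Como et al. (2026) note a related reversal of thresholds. The new step is to apply this symmetry to the vertices that remain inactive each time the cascade stops. It shows that every payment consumes, in expectation, at least a quarter of its amount from the dual bound.

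Section 2 defines the problem and the random model, and Section 3 recalls the formulation. Section 4 presents the dual bound, and Section 5 proves that it is nearly tight. Section 6 treats TSS, Section 7 shows the limits of the results, and Section 8 concludes.

## 2 PROBLEM DEFINITION

Let $G$ be a directed graph without loops on $V=\{1,\dots,n\}$. An arc $(j,i)$ carries influence $d_{ji}>0$, and $d_{ji}=0$ if the arc is absent. Put $D_i=\sum_j d_{ji}$. Each vertex $i$ has a real threshold $t_i$ and receives an incentive $y_i\ge0$. It becomes active, permanently, when

$$y_i+\sum_{j\text{ active}}d_{ji}\ge t_i .$$

The final active set does not depend on the order of activations, so we let vertices become active one at a time.

**Problem 1** (LCIP). *Given $G$, $\mathbf d$, $\mathbf t$ and $\alpha\in[0,1]$, minimize $\sum_i y_i$ so that at least $\lceil\alpha n\rceil$ vertices become active.*

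We take $\alpha=1$ unless stated otherwise, and write OPT for the optimum. We allow real incentives. With integer data this changes nothing, because the cheapest incentives for a given activation order are integers.

**Definition 1** (Reversible network). *The network is reversible if $d_{ji}=c_iw_{ij}$ for some numbers $c_i>0$ and $w_{ij}=w_{ji}\ge0$. It is undirected if all $c_i=1$.*

The equal-influence model is the case $w_{ij}\in\{0,1\}$. Normalizing the weights of an undirected graph so that $D_i=1$ also gives a reversible network. From now on the network is reversible unless stated otherwise. We number the vertices so that $c_1\le\dots\le c_n$, and set $c_0=0$ and $V_k=\{k,\dots,n\}$, with $V_{n+1}=\emptyset$.

We write $w(i,S)=\sum_{j\in S}w_{ij}$ and $w(S,T)=\sum_{i\in S}w(i,T)$. The total weight of the edges inside $S$ is $w(S)=w(S,S)/2$. For a vector $\mathbf x$ we write $x(S)=\sum_{i\in S}x_i$, and $a^+=\max\{a,0\}$.

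The *slack* of $i$ is $s_i=(D_i-t_i)/c_i$. If $K$ is the set of inactive vertices, the incentive that $i\in K$ needs is the positive part of

$$t_i-c_i\,w(i,V\setminus K)=c_i\big(w(i,K)-s_i\big).\tag{1}$$

For random variables, $X\succeq Y$ means $\Pr(X>x)\ge\Pr(Y>x)$ for all $x$.

**Definition 2** (Top-heavy threshold). *A random threshold $t_i$ with finite mean is top-heavy if, for every $a$ with $\Pr(t_i>a)>0$, we have $t_i-a\succeq D_i-t_i$ conditionally on $t_i>a$. Equivalently, for every $b$ with $\Pr(s_i<b)>0$,*

$$b-s_i\succeq s_i\quad\text{conditionally on } s_i<b.\tag{2}$$

A threshold uniform on a real or integer interval $[\ell,u]$ with $u\ge D_i$ is top-heavy. Indeed, given $t_i>a$, it is uniform on an interval $[\ell',u]$ with $\ell'\ge a$. Then $t_i-a$ has the law of $\ell'+u-t_i-a$, which is at least $D_i-t_i$.

By *uniform thresholds* we mean $t_i$ uniform on $[0,D_i]$, or on $\{1,\dots,D_i\}$ when $D_i$ is a positive integer. Both are top-heavy. Mixtures of top-heavy laws are top-heavy, so every nondecreasing density on $[0,D_i]$ also qualifies. Different vertices may have different laws. Expectations are over the thresholds, and the network is fixed.

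## 3 INTEGER LINEAR PROGRAMMING FORMULATION

Let $z_{ij}$ indicate that $i$ influences $j$. For $\alpha=1$, the arc formulation used by Fischetti et al. (2018) and Melo et al. (2023) becomes

$$\min\ \sum_{i}y_i$$

$$\text{s.t.}\quad y_i+\sum_j d_{ji}z_{ji}\ge t_i\qquad\forall i\in V,\tag{3}$$

$$\sum_{(i,j)\in C}z_{ij}\le|C|-1\qquad\forall\text{ directed cycle }C,\tag{4}$$

with $y_i\ge0$ and $z_{ij}\in\{0,1\}$. We write LP for the value of the relaxation with $0\le z_{ij}\le1$. Clearly $\mathrm{LP}\le\mathrm{OPT}$. We will use constraints (4) only for cycles of length two.

## 4 LOWER BOUND ALGORITHM

An edge inside a set $S$ can help only one of its endpoints. The set must therefore be paid for whatever part of $w(S)$ its slacks cannot absorb. Define

$$f(S)=w(S)-s(S),\qquad \Phi(U)=\max_{S\subseteq U}f(S),\qquad \Psi(U)=\sum_{k=1}^n(c_k-c_{k-1})\,\Phi(U\cap V_k).$$

Our dual bound is $\Psi=\Psi(V)$. In an undirected network it is simply $\Phi(V)$.

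The function $f$ is supermodular: $f(A\cup B)+f(A\cap B)\ge f(A)+f(B)$. For $S\subseteq U$ it can be written as

$$f(S)=h(S)-\tfrac12w(S,U\setminus S),\qquad\text{where } h_i=\tfrac12w(i,U)-s_i.\tag{5}$$

Maximizing (5) is a minimum cut problem (Picard & Ratliff, 1975).

> **Algorithm 1: Minimum Cut Lower Bound**
>
> For each $k$ with $c_k>c_{k-1}$:
> 1. Let $U=V_k$ and compute $\mathbf h$ from (5).
> 2. Give each edge $ij$ inside $U$ capacity $w_{ij}/2$ in both directions.
> 3. Join a source to each $i\in U$ with capacity $h_i^+$, and join $i$ to a sink with capacity $(-h_i)^+$.
> 4. Set $\Phi(U)$ to $\sum_{i\in U}h_i^+$ minus the capacity of a minimum cut.
>
> Return $\sum_k(c_k-c_{k-1})\Phi(V_k)$.

**Theorem 1.** *For every reversible network and all thresholds, Algorithm 1 computes $\Psi$ with at most $n$ minimum cuts, and with one if the network is undirected. Moreover, $\Psi\le\mathrm{LP}\le\mathrm{OPT}$.*

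*Proof.* By (5), the cut with $S$ on the source side has capacity $\sum_{i\in U}h_i^+-f(S)$. This proves the first claim.

Let $(\mathbf y,\mathbf z)$ be feasible for the relaxation. Constraint (3) reads $y_i/c_i\ge\sum_jw_{ij}(1-z_{ji})-s_i$. For each edge, (4) gives $(1-z_{ji})+(1-z_{ij})\ge1$. Summing over $i\in S$ yields $\sum_{i\in S}y_i/c_i\ge f(S)$. Since $\mathbf y\ge0$, we get $\sum_{i\in V_k}y_i/c_i\ge\Phi(V_k)$. Therefore

$$\sum_iy_i=\sum_k(c_k-c_{k-1})\sum_{i\in V_k}\frac{y_i}{c_i}\ge\Psi.\qquad\square$$

## 5 TIGHTNESS OF THE LOWER BOUND

We compare $\Psi$ with the cost ALG of the following procedure.

> **Algorithm 2: Sequential Incentives**
>
> Let the cascade run with no incentives. Then, for $k=1,\dots,n$: if $k$ is inactive, raise $y_k$ until $k$ becomes active, and let the cascade run.

The resulting vector $\mathbf y$ is feasible, so $\mathrm{OPT}\le\mathrm{ALG}$. The procedure needs only the order of the $c_i$ and the ability to observe adoption. In an undirected network, any order fixed in advance is allowed.

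**Definition 3** (Core). *A set $K$ is blocking if $s_i<w(i,K)$ for all $i\in K$. A union of blocking sets is blocking, so every $U\subseteq V$ has a largest blocking subset, denoted $\operatorname{core}(U)$.*

**Lemma 1.** *If $U$ is the inactive set and its vertices have no incentives, the cascade stops with inactive set $\operatorname{core}(U)$. Moreover, $\Phi(U)=\Phi(\operatorname{core}(U))$.*

*Proof.* By (1), no vertex of a blocking set can be the first of that set to become active. Also by (1), the set where the cascade stops is blocking. This proves the first claim.

Let $S$ be an inclusion-minimal maximizer of $f$ in $U$. For $i\in S$ we have $w(i,S)-s_i=f(S)-f(S\setminus\{i\})>0$. So $S$ is blocking and lies in $\operatorname{core}(U)$. □

A *selection rule* assigns to each nonempty set $K$ a vertex $v(K)\in K$. It generates the sequence

$$K_1=\operatorname{core}(V),\qquad v_r=v(K_r),\qquad K_{r+1}=\operatorname{core}(K_r\setminus\{v_r\}),$$

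which ends at the empty set. Algorithm 2 follows the rule $v(K)=\min K$.

**Lemma 2.** *Suppose the slacks are independent, and fix a selection rule. Conditionally on $K_1,\dots,K_r$, the slacks $s_i$ with $i\in K_r$ are independent, and each has its original law conditioned on $s_i<w(i,K_r)$.*

*Proof.* Let $B\subseteq U$. Then $\operatorname{core}(U)=B$ if and only if two conditions hold:

- $B$ is blocking;
- no nonempty $A\subseteq U\setminus B$ satisfies $s_i<w(i,A\cup B)$ for all $i\in A$.

The second condition involves only slacks outside $B$.

Fix values $B_1\supseteq\dots\supseteq B_r$ of $K_1,\dots,K_r$. This event is an intersection of events $\operatorname{core}(U_j)=B_j$ with fixed sets $U_j$. For $i\in B_r$, the only conditions involving $s_i$ are $s_i<w(i,B_j)$ for $j\le r$, and the last of these implies the others. The event is thus the intersection of $\bigcap_{i\in B_r}\{s_i<w(i,B_r)\}$ with an event determined by the slacks outside $B_r$. □

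By (2), this conditioning leaves each $h_i$ in (5) symmetric about zero or biased upward. The next lemma exploits that fact.

**Lemma 3** (Reflection). *Fix $K\subseteq V$ and $v\in K$. Let $h_i$, $i\in K$, be independent integrable random variables with $h_i\succeq-h_i$. For $S\subseteq K$ put $F_h(S)=h(S)-\frac12w(S,K\setminus S)$, and let*

$$m(h)=\max_{S\ni v}F_h(S)-\max_{S\not\ni v}F_h(S).$$

*Then (a) $\Pr(m(h)\ge0)\ge\frac12$, and (b) $\mathbb E[m(h)^+]\ge\mathbb E[h_v^+]$.*

*Proof.* First, $m$ is odd. We have $F_{-h}(K\setminus S)=F_h(S)-h(K)$, and complementation exchanges the sets that contain $v$ with those that avoid it. Hence $m(-h)=-m(h)$.

Second, $m$ is nondecreasing. Let $h\le h'$. Let $A$ maximize $F_h$ among sets containing $v$, and let $B$ maximize $F_{h'}$ among sets avoiding $v$. Supermodularity of $F_h$ and the inequality $(h'-h)(A\cup B)\ge(h'-h)(B)$ give

$$F_{h'}(A\cup B)+F_h(A\cap B)\ge F_h(A)+F_{h'}(B).$$

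Since $A\cup B$ contains $v$ and $A\cap B$ avoids it,

$$m(h')\ge F_{h'}(A\cup B)-F_{h'}(B)\ge F_h(A)-F_h(A\cap B)\ge m(h).$$

By independence and $h_i\succeq-h_i$, we can couple $h$ with a vector $\tilde h\le h$ that has the law of $-h$. The two properties above then give $m(h)\succeq-m(h)$, which implies (a).

For (b), write $m(h)=h_v+X$, where $X$ is the value of $m$ with $h_v$ replaced by zero. The variable $X$ is independent of $h_v$, and the same coupling gives $X\succeq-X$. So for every real $a$,

$$2\,\mathbb E[(a+X)^+]\ge\mathbb E[(a+X)^++(a-X)^+]\ge2a^+.$$

Take $a=h_v$ and average. □

**Lemma 4.** *Fix $K\subseteq V$ and $v\in K$. Let the slacks $s_i$, $i\in K$, be independent, each with a law that satisfies (2) and is then conditioned on $s_i<w(i,K)$. Then*

$$\tfrac12w(v,K)\le\mathbb E\big[w(v,K)-s_v\big]\le4\,\mathbb E\big[\Phi(K)-\Phi(K\setminus\{v\})\big].$$

*Proof.* Put $b=w(v,K)$. Taking means in (2) gives $\mathbb E[b-s_v]\ge\mathbb E[s_v]$, which is the first inequality.

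Put $h_i=\frac12w(i,K)-s_i$. By (2), $h_i\succeq-h_i$. By (5), $\Phi(K)-\Phi(K\setminus\{v\})=m(h)^+$. Lemma 3(b) therefore gives

$$\mathbb E\big[\Phi(K)-\Phi(K\setminus\{v\})\big]\ge\mathbb E\big[(b/2-s_v)^+\big].\tag{6}$$

Let $s$ have the unconditioned law of $s_v$, and put $g(x)=\mathbb E[(x-s)^+]$. The function $g$ is Lipschitz, and $g'(x)=\Pr(s<x)$ almost everywhere. Taking means in (2) at the point $x$ gives

$$g(x)\ge\mathbb E\big[s\,\mathbf 1_{s<x}\big]=x\Pr(s<x)-g(x).$$

Thus $xg'(x)\le2g(x)$ almost everywhere, and $g(x)/x^2$ is nonincreasing for $x>0$. It follows that $g(b)\le4g(b/2)$, which is trivially true for $b=0$ as well. Dividing by $\Pr(s<b)$ yields $\mathbb E[b-s_v]\le4\,\mathbb E[(b/2-s_v)^+]$. Combine this with (6). □

**Theorem 2.** *On every reversible network with independent top-heavy thresholds and $\alpha=1$,*

$$\mathbb E[\mathrm{OPT}]\le\mathbb E[\mathrm{ALG}]\le4\,\mathbb E[\Psi]\le4\,\mathbb E[\mathrm{LP}]\le4\,\mathbb E[\mathrm{OPT}].$$

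*Proof.* Only the second inequality remains to be shown. Let $K_r$ and $v_r$ be generated by the rule $v(K)=\min K$. By (1) and Lemma 1,

$$\mathrm{ALG}=\sum_rc_{v_r}\big(w(v_r,K_r)-s_{v_r}\big).$$

Just before iteration $k$, the inactive set is $\operatorname{core}(V_k)$. This follows by induction, since every blocking subset of $V_{k+1}$ lies in $\operatorname{core}(V_k)\setminus\{k\}$. If $k\notin\operatorname{core}(V_k)$, then $\operatorname{core}(V_{k+1})=\operatorname{core}(V_k)$. Otherwise $k=v_r$ for some $r$, and the two cores are $K_r$ and $K_{r+1}$. Summation by parts and Lemma 1 give

$$\Psi=\sum_kc_k\big(\Phi(V_k)-\Phi(V_{k+1})\big)=\sum_rc_{v_r}\big(\Phi(K_r)-\Phi(K_r\setminus\{v_r\})\big).$$

Fix $r$ and condition on $K_1,\dots,K_r$, with $K_r\ne\emptyset$. By Lemmas 2 and 4, the expected $r$-th term of ALG is at most four times the expected $r$-th term of $\Psi$. Sum over $r\le n$. □

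The condensation used by Melo et al. (2023) extends the theorem to some other directed graphs.

**Corollary 1.** *Suppose that each strongly connected component of $G$ induces a reversible network, the thresholds are independent and top-heavy, and $\alpha=1$. Then one can compute in polynomial time a dual bound and a feasible solution whose expected cost is at most four times the expected bound.*

*Proof.* For each vertex $i$, subtract from both $t_i$ and $D_i$ the influence entering from other components. This preserves Definition 2. A feasible solution for $G$ restricts to a feasible solution for each modified component. Conversely, solutions for the components combine in topological order. So OPT is the sum of the optima of the components, and Theorems 1 and 2 apply to each. □

### 5.1 Guarantees for single instances

Theorem 2 compares expectations. We now bound the fluctuations around them.

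**Theorem 3.** *Under the assumptions of Theorem 2, suppose $\sigma^2=\sum_i\operatorname{Var}(t_i)$ is finite. Then $\operatorname{Var}(\Psi)\le\sigma^2$, and for every $x>0$,*

$$\Pr(\mathrm{ALG}>4\Psi+x)\le64\sigma^2/x^2.$$

*Proof.* The function $\Phi$ is $(1/c_i)$-Lipschitz in $t_i$. The terms of $\Psi(U)$ that involve $i$ have coefficients summing to at most $c_i$. So $\Psi(U)$ is $1$-Lipschitz in each $t_i$, and the Efron–Stein inequality (Boucheron et al., 2013) gives $\operatorname{Var}(\Psi)\le\sigma^2$.

Implement Algorithm 2 with a set $K$, initially $V$, and two kinds of steps.

- A *test* asks whether $s_i<w(i,K)$ for some $i\in K$, and deletes $i$ from $K$ if the answer is no.
- Once every vertex of the current $K$ has passed its test for this $K$, a *payment* reads $t_v$ for $v=\min K$, pays $v$ and deletes it.

Let $\mathcal G_\ell$ be the information after $\ell$ steps. Given $\mathcal G_\ell$, the thresholds are independent, and the next step changes the conditional law of only one of them. Define

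$$X_\ell=(\text{amount paid so far})+4\,\mathbb E[\Psi(K)\mid\mathcal G_\ell].$$

Then $X_0=4\,\mathbb E[\Psi]$, and the final value is ALG.

Consider a test of $i$. If $i$ fails, it belongs to no blocking subset of $K$, so deleting it leaves $\Psi(K)$ unchanged by Lemma 1. The increment of $X$ thus has conditional mean zero. Averaging $\Psi(K)$ over the other thresholds gives a $1$-Lipschitz function of $t_i$. The two outcomes place $t_i$ in disjoint intervals, one above the other. Hence the two possible values of $X_{\ell+1}$ differ by at most four times the difference between the two conditional means of $t_i$.

Consider a payment to $v=\min K$. Here $\Psi(K)-\Psi(K\setminus\{v\})=c_v(\Phi(K)-\Phi(K\setminus\{v\}))$, and the slacks in $K$ are conditioned exactly as in Lemma 4. So the increment has conditional mean at most zero. It equals $t_v$ plus a $\mathcal G_\ell$-measurable term.

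In both cases, the conditional variance of the increment is at most $16$ times that of the increment of the martingale $\mathbb E[t_i\mid\mathcal G_\ell]$, where $i$ is the vertex examined. The Doob decomposition now gives $\mathrm{ALG}\le4\,\mathbb E[\Psi]+M$, with $\mathbb E[M^2]\le16\sigma^2$. So $\mathrm{ALG}-4\Psi\le M+4(\mathbb E[\Psi]-\Psi)$. The right side has $L^2$-norm at most $8\sigma$, and Markov's inequality finishes the proof. □

For example, take unit influences on an undirected graph without isolated vertices, and $t_i$ uniform on $\{1,\dots,\deg(i)\}$. Then $\mathbb E[\Psi]\ge\mathbb E[f(V)]=n/2$ and $\sigma^2\le\sum_i\deg(i)^2/12$. If $\sum_i\deg(i)^2=o(n^2)$, Theorem 3 gives $\mathrm{ALG}\le(4+o(1))\Psi$ with probability $1-o(1)$.

### 5.2 The case of $\alpha<1$

In this subsection the network is undirected. We treat the vertex-weighted problem of Melo et al. (2023), stated in terms of the weight left inactive.

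**Problem 2** (Weighted LCIP). *Given also vertex weights $p_i>0$ and a number $q\ge0$, minimize $\sum_iy_i$ so that the final inactive set $R$ has $p(R)\le q$.*

Write $\mathrm{OPT}_q$ for the optimum. Problem 1 is the case $p_i=1$ and $q=n-\lceil\alpha n\rceil$. For $\mu\ge0$, define

$$\Phi_\mu=\max_{S\subseteq V}\big(f(S)-\mu p(S)\big),\qquad L_q=\max_{\mu\ge0}\big(\Phi_0-\Phi_\mu-\mu q\big).$$

By supermodularity, the maximizers in $\Phi_\mu$ are closed under union. Let $S_\mu$ be the largest one. The function $\mu\mapsto\Phi_\mu$ is convex and piecewise linear, with slope $-p(S_\mu)$ away from its breakpoints, and it vanishes for large $\mu$. Therefore

$$L_q=\int_0^\infty\big(p(S_\mu)-q\big)^+\,d\mu.\tag{7}$$

All breakpoints, and hence $L_q$, can be found in polynomial time by a parametric minimum cut computation (Gallo et al., 1989).

**Theorem 4.** *For every undirected network and all thresholds, $L_q\le\mathrm{OPT}_q$.*

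*Proof.* Let $\mathbf y$ be feasible with final inactive set $R$, and let $S=S_0$. When $i\in S\setminus R$ becomes active, all of $R$ and all later vertices of $S\setminus R$ are inactive. Summing (1) over these $i$ gives $y(S\setminus R)\ge f(S\cup R)-f(R)$. By supermodularity, for every $\mu\ge0$,

$$f(S\cup R)-f(R)\ge f(S)-f(S\cap R)\ge\Phi_0-\Phi_\mu-\mu p(S\cap R)\ge\Phi_0-\Phi_\mu-\mu q.\qquad\square$$

> **Algorithm 3: Ascending Incentives**
>
> Raise $\lambda$ continuously from $0$, keeping $y_i=\lambda p_i$ for every inactive vertex and letting the cascade run. Freeze $y_i$ when $i$ becomes active. Stop when the inactive weight is at most $(2+\varepsilon)q$.

When the thresholds are known, the algorithm can jump from one activation to the next, so it runs in polynomial time.

**Theorem 5.** *Let $\varepsilon>0$. On every undirected network with independent top-heavy thresholds, Algorithm 3 leaves inactive a weight of at most $(2+\varepsilon)q$. Its expected cost is at most $(4+8/\varepsilon)\,\mathbb E[L_q]$.*

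*Proof.* Let $K(\lambda)$ be the core of $V$ for the slacks $s_i+\lambda p_i$. Until the algorithm stops, this is its inactive set at level $\lambda$. Its cost is therefore

$$\int_0^\infty p(K(\lambda))\,\mathbf 1\big[p(K(\lambda))>(2+\varepsilon)q\big]\,d\lambda.$$

If $x>(2+\varepsilon)q$, then $x\le(2+4/\varepsilon)(x/2-q)$. So the cost is at most

$$(2+4/\varepsilon)\int_0^\infty\big(\tfrac12p(K(\lambda))-q\big)^+d\lambda.\tag{8}$$

Fix $\lambda$ and condition on $K(\lambda)=K$. Apply Lemma 2 to the shifted slacks. The $s_i$ with $i\in K$ are independent and conditioned on $s_i<b_i$, where $b_i=w(i,K)-\lambda p_i$. Let $g(S)=f(S)-\frac\lambda2p(S)$. For $S\subseteq K$, equation (5) gives

$$g(S)=h(S)-\tfrac12w(S,K\setminus S),\qquad\text{where } h_i=\tfrac12b_i-s_i.$$

By (2), $h_i\succeq-h_i$. By Lemma 3(a), each $i\in K$ belongs, with probability at least $\frac12$, to a set $T$ that maximizes $g$ among subsets of $K$.

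Every such $T$ lies in $S=S_{\lambda/2}$. Indeed, $g(S\cup T)\ge g(S)+g(T)-g(S\cap T)\ge g(S)$, and $S$ is the largest maximizer of $g$. Hence $\mathbb E[p(S_{\lambda/2})\mid K(\lambda)]\ge\frac12p(K(\lambda))$. Jensen's inequality gives

$$\mathbb E\big[\big(\tfrac12p(K(\lambda))-q\big)^+\big]\le\mathbb E\big[\big(p(S_{\lambda/2})-q\big)^+\big].$$

By (7), the integral of the right side over $\lambda$ is $2\,\mathbb E[L_q]$. Substitute this in (8). □

The guarantee is informative when $(2+\varepsilon)q<p(V)$, that is, for adoption rates above one half.

## 6 TARGET SET SELECTION

Lemma 4 also applies when vertices must be bought outright.

**Problem 3** (Weighted TSS). *Given an undirected network, thresholds and costs $\gamma_i>0$, find a set $T$ of minimum cost $\gamma(T)$ whose activation makes all vertices active.*

Consider the greedy algorithm that repeatedly lets the cascade run and then buys an inactive vertex $v$ minimizing $\gamma_v/w(v,K)$. Here $K$ is the current inactive set, and ties go to the smallest index. The analysis combines Lemma 4 with the dual fitting argument of Chvátal (1979).

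**Theorem 6.** *Suppose the edge weights are integers, the thresholds are independent and top-heavy, and $t_i\le D_i\le\Delta$ for all $i$, where $\Delta\ge1$. Then the expected cost of the greedy algorithm is at most $8(1+\ln\Delta)$ times the expected optimum of Problem 3.*

*Proof.* The algorithm follows a selection rule. Let $K_r$ and $v_r$ be as in Section 5. Since $s_i\ge0$, we have $w(i,K_r)>0$ for $i\in K_r$. The ratios $\rho_r=\gamma_{v_r}/w(v_r,K_r)$ are nondecreasing, because the sets $K_r$ shrink. Put $\rho_0=0$ and

$$Z=\sum_r\rho_r\big(\Phi(K_r)-\Phi(K_{r+1})\big)=\sum_r(\rho_r-\rho_{r-1})\,\Phi(K_r).$$

By Lemmas 1, 2 and 4, the conditional expectation of the $r$-th term of the first sum is at least $\rho_rw(v_r,K_r)/8=\gamma_{v_r}/8$. So the expected cost is at most $8\,\mathbb E[Z]$.

Let $T$ be an optimal target set. Then $V\setminus T$ has empty core, and Lemma 1 gives $f(S\setminus T)\le0$ for all $S$. Since slacks are nonnegative, every $S\subseteq K_r$ satisfies $f(S)\le f(S\setminus T)+\sum_{i\in S\cap T}w(i,K_r)$. Hence

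$$\Phi(K_r)\le\sum_{i\in T}a_{i,r},$$

where $a_{i,r}=w(i,K_r)$ if $i\in K_r$ and $a_{i,r}=0$ otherwise. For fixed $i$, the $a_{i,r}$ are nonincreasing integers between $0$ and $\Delta$. The greedy choice gives $\rho_ra_{i,r}\le\gamma_i$. Thus

$$\sum_r(\rho_r-\rho_{r-1})a_{i,r}=\sum_r\rho_r(a_{i,r}-a_{i,r+1})\le\gamma_i\sum_{r:\,a_{i,r}>0}\frac{a_{i,r}-a_{i,r+1}}{a_{i,r}}\le\gamma_i(1+\ln\Delta).$$

Summing over $i\in T$ gives $Z\le(1+\ln\Delta)\gamma(T)$. □

## 7 LIMITS OF THE GUARANTEES

The following examples have unit influences and independent thresholds uniform on $[0,D_i]$.

- **The constant for LP cannot be below 2.** On a single edge, $\mathrm{OPT}=\min\{t_1,t_2\}$ and $\mathrm{LP}=(t_1+t_2-1)^+$. Their means are $1/3$ and $1/6$.

- **The constant 4 is exact for Algorithm 2 against $\Psi$.** Take a star with $m$ leaves and visit the center first. Then $\mathbb E[\mathrm{ALG}]=m/2$. Also $\Psi=(Y-s)^+$, where $Y$ is the sum of the leaf thresholds and $s$ is the slack of the center. So $\mathbb E[\Psi]=\mathbb E[Y^2]/(2m)=m/8+1/24$.

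- **Reversibility cannot be dropped.** On a directed cycle, $\mathrm{OPT}=\min_it_i$ has mean $1/(n+1)$. The relaxation has value $(\sum_it_i-n+1)^+$, with mean $1/(n+1)!$. Visiting the vertices in a fixed order costs $1/2$ in expectation.

- **The factor 2 in Theorem 5 is needed for $L_q$.** Take a perfect matching with $p_i=1$. Fix $1\le\beta<2$ and $\frac12<\theta<1/\beta$, and let $q=\theta n$. Each edge lies in $S_0$ independently with probability $\frac12$. By (7), $L_q=0$ except with exponentially small probability, and always $L_q\le n$. Leaving at most $\beta q$ vertices inactive requires paying the smaller threshold on $\Omega(n)$ edges, which has expected cost $\Omega(n)$.

Finally, randomness alone does not make the problem easy. We use Theorem 1.8 of Feige & Kogan (2019): for every $\delta>0$, TSS with unit costs on unweighted cubic graphs with $N$ vertices and thresholds in $\{1,2\}$ is NP-hard to approximate within $O(2^{\log^{1-\delta}N})$.

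**Theorem 7.** *Fix an integer $R\ge4$ and $\delta\in(0,1)$. Consider undirected networks with integer weights, and independent thresholds $t_i$ uniform on the integers of*

$$\Big[\tfrac1{2R}D_i,\ \big(1-\tfrac3R\big)D_i\Big].$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm that reads the thresholds and outputs a feasible solution for $\alpha=1$ has expected cost at most $2^{\log^{1-\delta}n}\,\mathbb E[\mathrm{OPT}]$ on all such networks.*

*Proof.* Let $H$ be a cubic graph on $N$ vertices with thresholds $\tau_x\in\{1,2\}$, and let $T^*$ be a minimum target set. Let $m$ be the least multiple of $12R$ with $m\ge N$.

Replace each vertex $x$ by a clique $Q_x=\{(x,0),\dots,(x,m)\}$ whose edges have weight $W_x=(2\tau_x-1)R-3$. For each edge $xx'$ of $H$ and all $j\ne k$, join $(x,j)$ to $(x',k)$ with weight $1$. A vertex of $Q_x$ has weighted degree $(2\tau_x-1)Rm\le3Rm$. Its threshold is uniform on an integer interval that starts at $(\tau_x-\frac12)m$ and ends no later than $mW_x$.

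*Upper bound on the optimum.* For $0\le j\le m$, let $N_{x,j}$ count the vertices of $Q_x$ with threshold at most $\tau_xm+jW_x$. Each vertex is counted with probability at least

$$\min\Big\{1,\frac{m/2+jW_x}{mW_x}\Big\}\ge\min\Big\{1,\frac jm+\frac1{6R}\Big\}.$$

Hoeffding's inequality gives $\Pr(N_{x,j}\le j)\le e^{-m/(18R^2)}$. So, except with probability $e^{-\Omega(N)}$, we have $N_{x,j}>j$ for all $x$ and $j$.

On this event, $Q_x$ becomes fully active once $\tau_x$ neighboring cliques are fully active. Indeed, if exactly $j\le m$ vertices of $Q_x$ are active, one of those counted by $N_{x,j}$ is inactive and receives enough influence. It therefore suffices to pay for the cliques of $T^*$, at cost at most $6Rm^2$ each. Off this event we pay for all cliques. For large $N$ this gives

$$\mathbb E[\mathrm{OPT}]\le7Rm^2|T^*|.$$

*Recovering a target set.* Let $\mathbf y$ be feasible, and fix an activation order. Put $k=m/(12R)$, and say that $x$ *wakes* when the $k$-th vertex of $Q_x$ becomes active. Let $T$ consist of those $x$ with fewer than $\tau_x$ neighbors that wake before $x$. By induction on the waking order, $T$ is a target set of $H$.

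For $x\in T$, each of the first $k$ vertices activated in $Q_x$ receives influence at most

$$(\tau_x-1)m+k(W_x+3)\le(\tau_x-1)m+3Rk=\big(\tau_x-\tfrac34\big)m.$$

Each of them is thus paid at least $m/4$, and $\sum_iy_i\ge|T|\,m^2/(48R)$.

Suppose an algorithm has expected cost at most $\rho\,\mathbb E[\mathrm{OPT}]$. Sample the thresholds, run it and compute $T$. Then $\mathbb E|T|\le336R^2\rho\,|T^*|$. By Markov's inequality and repetition, we obtain a bounded-error $O(\rho)$-approximation for TSS on $H$. Since $n=O(N^2)$, the ratio $\rho=2^{\log^{1-\delta}n}$ is $O(2^{\log^{1-\delta/2}N})$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 8 CONCLUSION

On reversible networks with independent uniform or top-heavy thresholds, minimum cuts determine the expected cost of full adoption within a factor of four. A procedure that does not know the thresholds attains this factor. The same reflection argument gives guarantees for partial adoption and for target set selection on undirected networks.

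Several questions remain. The worst ratio $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{LP}]$ lies between 2 and 4, and we do not know its value. We also do not know whether an algorithm that reads the thresholds can remove the logarithm from Theorem 6. Adoption rates of at most one half need a different dual bound, and so do general directed networks. In particular, the synthetic instances of Melo et al. (2023), which have asymmetric weights and truncated normal thresholds, lie outside our assumptions.
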